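# The asymptotics of averaged minimum volume ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each fixed coverage, the centre and shape of the minimum volume ellipsoid converge at the rate $n^{-1/3}$ to a non-Gaussian limit. We show that at an elliptical distribution their averages over an interval of coverages converge at the rate $n^{-1/2}$ and are asymptotically normal. They are not asymptotically linear. The variance of each exceeds that of its influence function by a factor which is strictly greater than 1 and depends only on the dimension.

*Key words and phrases.* Minimum volume ellipsoid, cube root convergence, Hölder conditions, influence function, Wiener chaos.

## 1. Introduction and notation

**1.1. Introduction.** The minimum volume ellipsoid with coverage $\alpha$ [Rousseeuw (1985)] is the smallest ellipsoid containing at least a proportion $\alpha$ of the data. Its centre and shape are affine equivariant and can have breakdown point $1/2$, but their asymptotic efficiency is zero. Davies (1992) proved that for every fixed $\alpha$ the functional satisfies a Hölder condition of exact order $1/2$. Using the theory of Kim and Pollard (1990), he also proved that the centre and shape converge at the rate $n^{-1/3}$ to a non-Gaussian limit.

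At an elliptical distribution the ellipsoids of all coverages estimate the same centre and the same shape. We ask how their errors are related and what happens when they are averaged. Let $\bar\mu_n$ be the average of the centres with respect to a weight function $w(\alpha)$. Our main result, Theorem 6, is that

$$\sqrt n\,(\bar\mu_n-\mu)=n^{-1/2}\sum_{i=1}^n \mathrm{IF}(X_i)+\Delta_n ,$$

with an explicit influence function $\mathrm{IF}$. The remainder $\Delta_n$ does not tend to zero. It is asymptotically normal, is asymptotically independent of every linear statistic, and has limiting covariance $(\kappa_1-1)\operatorname{Cov}(\mathrm{IF})$. The constant $\kappa_1\in(1,\infty)$ depends neither on the density nor on $w$. The shape behaves in the same way, with a constant $\kappa_2$.

Averaging thus gives positive efficiency, while standard errors computed from the influence function are too small by a fixed factor. The supremum of the attainable efficiencies for the centre is $1/\kappa_1$ at every smooth, strictly unimodal elliptical distribution with finite information. We express the constants through a stationary process but do not evaluate them numerically. The results appear to be new even in one dimension, where they concern the midpoints of the shortest intervals.

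The *volume* has been studied as a process in $\alpha$ by Grübel (1988) and Einmahl and Mason (1992); it already has the rate $n^{-1/2}$ for fixed $\alpha$. For the centre and shape, reweighting does not improve the rate [Lopuhaä (1999)], whereas a second stage based on a likelihood does [Cuesta-Albertos, Matrán and Mayo-Iscar (2008)]. Cube root estimators have been averaged over disjoint subsamples by Shi, Lu and Song (2018) and Banerjee, Durot and Sen (2019). Here every ellipsoid uses the whole sample, which preserves a high breakdown point.

Two further works are close to ours. Volgushev (2020) found asymptotic independence across quantile levels for the smoothed maximum score estimator, which can be linearized at each level. The gain of a factor $n^{-1/6}$ from integrating a weakly dependent argmax process is familiar from the $L_1$ error of the Grenander estimator [Groeneboom, Hooghiemstra and Lopuhaä (1999)], and we borrow this idea. Smooth linear functionals of the Grenander estimator are, however, asymptotically linear [Söhl (2015)]. An excess variance of the present kind is known for matching estimators [Abadie and Imbens (2006)]. Here it arises for a fixed continuous functional of the empirical measure.

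In Section 2 we consider breakdown and show that averaging leaves the Hölder order at exactly $1/2$, so that the improved rate is not due to improved continuity. Section 3 introduces the limit process and proves that $\kappa_j>1$. Weak convergence is treated in Section 4.

**1.2. Notation.** The unit ball and sphere of $\mathbb R^k$ are $\mathbb B$ and $\mathbb S$, and $\sigma$ is the uniform distribution on $\mathbb S$. For functions on $\mathbb S$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\sigma)$. Let $\mathcal H_1$ consist of the linear functions on $\mathbb S$, and $\mathcal H_2$ of the functions $u^T\Xi u$ with $\Xi$ symmetric and traceless. Put $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, with orthogonal projections $\Pi_1,\Pi_2$ and $\Pi=\Pi_1+\Pi_2$. If $k=1$, then $\mathcal H_2=\{0\}$ and statements about shape are void.

Every ellipsoid has a unique representation

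$$E(v,\theta)=v^{1/k}(m+e^{\Xi}\mathbb B),\qquad \theta(u)=k(m^Tu+u^T\Xi u)\in\mathcal H .$$

Its volume is $v$ times that of $\mathbb B$, its centre is $\mu=v^{1/k}m$, and its shape is $\Sigma=e^{2\Xi}$.

Fix $J=[\alpha_-,\alpha_+]\subset(0,1)$ and $w\in L^2(J)$ with $w\ge0$ and $\int_Jw=1$. Let $E(Q,\alpha)$ be an ellipsoid of least volume among those with $Q(E)\ge\alpha$; if there are several, any measurable choice will do. With $\mu(Q,\alpha)$ and $\Sigma(Q,\alpha)$ its centre and shape, define

$$T_w(Q)=\int_Jw(\alpha)\,\big(\mu(Q,\alpha),\Sigma(Q,\alpha)\big)\,d\alpha .$$

By equivariance we may take the model $P$ to be spherical, with density $g(\|x\|)$. Let $r(\alpha)$ be the radius of the centred ball of probability $\alpha$. *Throughout, $g$ is nonincreasing, and on a neighbourhood of $r(J)$ it is continuously differentiable with $g'<0$.*

Put $G(v)=P(\|x\|^k\le v)$, $v(\alpha)=r(\alpha)^k$ and $\phi(\alpha)=-(g'/g)(r(\alpha))$. There is a compact interval $I$, containing $v(J)$ in its interior, near which $G$ is $C^2$ with $G'>0>G''$. We write

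$$A(v)=vG'(v),\qquad B(v)=-v^2G''(v),\qquad \beta(\alpha)=\frac{A(v(\alpha))}{B(v(\alpha))}=\frac{k}{r(\alpha)\phi(\alpha)} .$$

The empirical measure of a sample from $P$ is $\hat P_n$, and $(\bar\mu_n,\bar\Sigma_n)=T_w(\hat P_n)$. For $h=\lceil n\alpha\rceil$ we write $E(\hat P_n,\alpha)=\hat E_h=E(\hat v_h,\hat\theta_h)$. This ellipsoid is almost surely unique when $h>k$ [Davies (1992), Theorem 4]. Finally, $|Y|_q=(\mathbb E\|Y\|^q)^{1/q}$, and $c,C$ denote positive constants which may change from line to line.

## 2. Breakdown and continuity

Let $E^\eta$ be $E$ dilated about its centre by the factor $e^{\eta/2}$. We use the metric of Davies (1992): $d_{\mathfrak E}(P,Q)$ is the infimum of those $\eta>0$ for which $P(E)\le Q(E^\eta)+\eta$ and $Q(E)\le P(E^\eta)+\eta$ for all ellipsoids $E$.

**2.1. Breakdown.**

**THEOREM 1.** *The breakdown point of $T_w$ at $P$ in the metric $d_{\mathfrak E}$ is at least $\min(\alpha_-,1-\alpha_+)$.*

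PROOF. Let $d_{\mathfrak E}(P,Q)<\eta<\min(\alpha_-,1-\alpha_+)$. The ellipsoids $E=E(Q,\alpha)$, $\alpha\in J$, exist by Theorem 3 of Davies (1992). A fixed ball has $Q$-measure at least $\alpha_+$, so their volumes are bounded. As $P(E^\eta)\ge\alpha_--\eta$, their axes are bounded below and they meet a fixed ball. Their parameters therefore lie in a compact set which does not depend on $Q$ or $\alpha$. □

If $1/2\in J$, the value $1/2$ can be attained by an equivariant safeguard. Take affine coordinates in which $E(Q,1/2)=\mathbb B$, and replace $E(Q,\alpha)$ by $E(Q,1/2)$ whenever its centre has norm, or its shape has operator norm, greater than 2. By (9) below, for samples from $P$ the probability of any replacement tends to zero. The limit distributions of Section 4 are therefore unaffected.

**2.2. Continuity.** For small $\theta$, the ellipsoid $E(v,\theta)$ is given in polar coordinates by

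$$\|x\|^k\le v\,(1+a_\theta(u)),\qquad u=x/\|x\|,$$

where $a_\theta(u)$ is smooth in $(\theta,u)$. Solving $\|e^{-\Xi}(\rho u-m)\|=1$ for $\rho$, and computing the volume, gives

$$a_\theta=\theta+\theta^{(2)}+O(\|\theta\|^3),\qquad \int a_\theta\,d\sigma=\int\theta\,d\sigma=\int\theta^{(2)}d\sigma=0. \tag{1}$$

Here $\theta^{(2)}(u)$ is a quadratic form in $\theta$.

**LEMMA 1.** (a) *Uniformly for $v\in I$, as $\theta\to0$,*
$$P(E(v,\theta))=G(v)-\tfrac12B(v)\|\theta\|^2+o(\|\theta\|^2).$$
(b) *For small $\eta$ and $\alpha\in J$, the inequalities $v\le v(\alpha)+\eta$ and $P(E(v,\theta))\ge\alpha-\eta$ imply $|v-v(\alpha)|+\|\theta\|^2\le C\eta$.*

PROOF. Part (a) follows from (1) on expanding $\int G(v(1+a_\theta))\,d\sigma$.

For (b), let $E=E(v,\theta)$ and $E_0=E(v,0)$. Their volumes agree, so

$$G(v)-P(E)\ge\int_{E_0\setminus E}\big(g(\|x\|)-g(v^{1/k})\big)\,dx\ge0 .$$

Hence $G(v)\ge\alpha-\eta$ and $|v-v(\alpha)|\le C\eta$.

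The proportion of $E_0$ lying outside $E$ depends only on $\theta$. It is continuous, is positive for $\theta\ne0$, and tends to 1 as $\|\theta\|\to\infty$. The integrand is bounded below outside any thin shell at the boundary of $E_0$, uniformly for $v\in I$. So the integral is bounded below when $\theta$ is bounded away from 0. Together with (a), this gives $C\eta\ge G(v)-P(E)\ge c\min(1,\|\theta\|^2)$. □

The centre and shape enter (a) through the single norm $\|\theta\|$, and this is why our constants do not depend on $g$. (The resulting coefficient for the shape differs from that printed in Davies (1992), whose expansion we do not use.)

**THEOREM 2.** *$T_w$ satisfies a Hölder condition of exact order $1/2$ at $P$.*

PROOF. Let $d_{\mathfrak E}(P,Q)<\eta$ and $E=E(Q,\alpha)=E(v,\theta)$. Comparison with the centred ball of $P$-measure $\alpha+\eta$ gives $v\le v(\alpha)+C\eta$. Also $P(E^\eta)\ge\alpha-\eta$. Lemma 1(b), applied to $E^\eta$, yields

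$$|v-v(\alpha)|+\|\theta\|^2\le C\eta \tag{2}$$

uniformly on $J$. This proves the Hölder condition.

For exactness, let $e(u)=\sqrt k\,u_1$, and let $\chi$ be smooth, supported in $I$ and equal to 1 near $v(J)$. Fix a small $\delta>0$ and put

$$G_\ell(v,u)=G(v)+\delta\ell^2\chi(v)\big(e(u)\sin(v/\ell)-\cos(v/\ell)\big).$$

For small $\ell$, the measure $Q_\ell=\partial_vG_\ell\,dv\,d\sigma$ in the coordinates $(v,u)=(\|x\|^k,x/\|x\|)$ is a probability measure. A ray meets an ellipsoid in an interval, so $d_{\mathfrak E}(P,Q_\ell)\le C\ell^2$.

By (2), $E(Q_\ell,\alpha)=E(v,\theta)$ has $v=v(\alpha)+O(\ell^2)$, and $z=v\theta/\ell$ is bounded. Moreover $\theta$ maximizes $Q_\ell(E(v,\cdot))$, since an ellipsoid of the same volume and larger measure could be shrunk. With $t=v(\alpha)/\ell$, Lemma 1(a) gives, uniformly for $\alpha\in J$ and bounded $z$,

$$\frac{Q_\ell(E(v,\theta))-G(v)}{\ell^2}=-\tfrac12|G''(v(\alpha))|\,\|z\|^2+\delta\int\big(e\sin(t+z)-\cos(t+z)\big)d\sigma+o(1).$$

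For small $\delta$ the main term is uniformly strongly concave in $z$. So $z$ is within $o(1)$ of the unique solution of

$$z=\gamma\,\Pi\big(e\cos(t+z)+\sin(t+z)\big),\qquad\gamma=\delta/|G''(v(\alpha))| .$$

This solution is continuous in $(t,\gamma)$ and periodic in $t$. Two iterations show that it equals

$$\gamma e\cos t+\gamma^2\big(e\cos^2t-\Pi(e^2)\sin t\cos t\big)+O(\gamma^3).$$

Its inner product with $e$ therefore has mean $\gamma^2/2+O(\gamma^3)>0$ over a period.

The first coordinate of the centre is $k^{-1/2}v^{1/k-1}\ell\langle e,z\rangle$. As $\ell\to0$, integration over $\alpha$ averages out the phase $t$. The first coordinate of the averaged centre, divided by $\ell$, thus tends to a positive limit. □

## 3. The limit process

Let $W$ be Gaussian white noise on $\mathbb R\times\mathbb S$ with control measure $ds\,d\sigma$. For a bounded function $\psi$ on $\mathbb S$ put

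$$1_\psi(s,u)=1\{s\le\psi(u)\}-1\{s\le0\},\qquad W[\psi]=W(1_\psi).$$

Then $\mathbb E(W[\psi]-W[\psi'])^2=\int|\psi-\psi'|\,d\sigma$. So $W[\cdot]$ has stationary increments, and it has a continuous version on any finite-dimensional space. Define

$$\vartheta(t)=\operatorname*{argmax}_{\theta\in\mathcal H}\Big(W[t+\theta]-\tfrac12\|\theta\|^2\Big),\qquad t\in\mathbb R,$$

and let $\vartheta^L(t)$ be the maximizer subject to $\|\theta\|_\infty\le L$.

The supremum of $W[\theta]$ over $\|\theta\|_\infty\le y$ is distributed as $y^{1/2}$ times a fixed variable with a Gaussian tail. It therefore exceeds $cy^2$ with probability at most $Ce^{-c'y^3}$. Summing over dyadic values of $y$ shows that the maximum is attained and that

$$|\vartheta(t)-\vartheta^L(t)|_2\le Ce^{-cL^3}. \tag{3}$$

For each $t$ the maximizers are almost surely unique, because the criterion is a continuous Gaussian process with nondegenerate increments [Kim and Pollard (1990), Lemma 2.6].

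The process $\vartheta$ is stationary. Its law is invariant under the orthogonal group, which fixes no nonzero element of $\mathcal H$, so it has mean zero. The same holds for $\vartheta^L$. As $\vartheta^L(0)$ and $\vartheta^L(t)$ are independent for $|t|\ge2L$, (3) shows that the covariance function of $\vartheta$ is integrable. The spaces $\mathcal H_1$ and $\mathcal H_2$ are irreducible and of opposite parity. Hence, for $\zeta\in\mathcal H$,

$$\int_{\mathbb R}\mathbb E\,\langle\zeta,\vartheta(0)\rangle\langle\zeta,\vartheta(t)\rangle\,dt=\langle\zeta,\mathcal K\zeta\rangle,\qquad\mathcal K=\kappa_1\Pi_1+\kappa_2\Pi_2, \tag{4}$$

where $\kappa_1$ and $\kappa_2$ are finite and depend only on $k$.

Fix a unit vector $e\in\mathcal H$ and put $F=\langle e,\vartheta(0)\rangle$. For $p\in L^2(\sigma)$ with mean zero, define kernels $\pi_p\in L^2(\mathbb R)$ and $\pi\in L^2(\mathbb R^2)$ by

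$$\mathbb E\,F\,W(a\otimes p)=\int\pi_p\,a,\qquad \mathbb E\,F\,W(a\otimes e)W(a'\otimes1)=\iint\pi(s,s')a(s)a'(s')\,ds\,ds'$$

for all $a,a'\in L^2(\mathbb R)$. The noises $W(\cdot\otimes e)$ and $W(\cdot\otimes1)$ are independent. Thus $\pi_e$ and $\pi$ are the kernels of the projections of $F$ on subspaces of the first and second Wiener chaos.

We compute moments of these kernels by perturbing the drift. For a related use of such perturbations, see Pimentel (2014).

**LEMMA 2.** *The kernels are integrable against every polynomial, and*

$$\int\pi_p(s)\,ds=\langle e,p\rangle,\qquad\iint(s'-s)\,\pi(s,s')\,ds\,ds'=1. \tag{5}$$

PROOF. Let $F^L=\langle e,\vartheta^L(0)\rangle$. Its kernels $\pi_p^L$ and $\pi^L$ are supported in $[-L,L]$ and $[-L,L]^2$. By (3), they change by at most $Ce^{-cL^3}$ in $L^2$ when $L$ is increased by 1. They therefore converge to $\pi_p$ and $\pi$ in $L^1$ with any polynomial weight.

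For $(x,y)\in\mathbb C^2$ put $d_L(s,u)=(xp(u)+ys)1\{|s|\le L\}$, and define the entire function

$$\Phi_L(x,y)=\mathbb E\,F^L\mathcal E_L,\qquad\mathcal E_L=\exp\Big(W(d_L)-\tfrac12\int d_L^2\Big).$$

We have $\Phi_{L+1}-\Phi_L=\mathbb E(F^{L+1}-F^L)\mathcal E_{L+1}$ and $|\mathcal E_L|_2=\exp(\frac12\int|d_L|^2)$. Consequently

$$|\Phi_{L+1}-\Phi_L|\le C\exp\big(-cL^3+C|x|^2L+C|y|^2L^3\big).$$

So $\Phi_L$ converges uniformly on a complex neighbourhood of the origin, and its derivatives at the origin converge as well.

To identify the limit, let $x$ and $y<1$ be real. By the Cameron–Martin formula, $\Phi_L(x,y)$ is the expected $e$-coordinate of the maximizer over $\|\theta\|_\infty\le L$ of

$$W[\theta]+x\langle p,\theta\rangle-\tfrac12(1-y)\|\theta\|^2=W[\theta]-\tfrac12(1-y)\|\theta-\theta_0\|^2+\text{const},$$

where $\theta_0=x\Pi p/(1-y)$. By stationarity of the increments and orthogonal invariance, the unconstrained maximizer has mean $\theta_0$. Its supremum norm is integrable and dominates that of the constrained maximizer. Hence

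$$\Phi_L(x,y)\to\frac{x\langle e,p\rangle}{1-y}.$$

Applying $\partial_x$ at the origin gives the first identity in (5). Applying $\partial_x\partial_y$ with $p=e$ gives $\iint s'\pi(s,s')\,ds\,ds'=1$.

Finally, elements of $\mathcal H$ have mean zero. Adding the drift $y1\{|s|\le L\}$ to the noise therefore changes neither $F^L$ nor $W(a\otimes e)$. Differentiating the corresponding Cameron–Martin identity at $y=0$ gives $\iint a(s)\pi^L(s,s')\,ds\,ds'=0$. Take $a(s)=s1\{|s|\le L\}$ and let $L\to\infty$ to obtain $\iint s\,\pi(s,s')\,ds\,ds'=0$. □

**THEOREM 3.** *For every $k$ we have $1<\kappa_1<\infty$, and for $k\ge2$ we have $1<\kappa_2<\infty$.*

PROOF. Take $e\in\mathcal H_j$. By (4),

$$\kappa_j=\lim_{T\to\infty}T^{-1}\,\mathbb E\Big(\int_0^T\langle e,\vartheta(t)\rangle\,dt\Big)^2 .$$

The projections of this integral on the two orthogonal subspaces above have kernels $\int_0^T\pi_e(s-t)\,dt$ and $\int_0^T\pi(s-t,s'-t)\,dt$. For any integrable function $a$,

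$$T^{-1}\int\Big(\int_0^Ta(s-t)\,dt\Big)^2ds\to\Big(\int a\Big)^2 .$$

Apply this to $\pi_e$ and, for almost every $z$, to $s\mapsto\pi(s,s+z)$. With $\bar\pi(z)=\int\pi(s,s+z)\,ds$, Bessel's inequality, Fatou's lemma and (5) give

$$\kappa_j\ge1+\int\bar\pi(z)^2\,dz .$$

The last integral is positive because $\int z\bar\pi(z)\,dz=1$ by (5). □

## 4. Weak convergence

**4.1. Neighbouring coverages.** Let $(\Gamma_i)_{i\in\mathbb Z}$ have $\Gamma_0=0$ and independent standard exponential increments, and let $\mathcal R$ be the $\sigma$-field it generates. Let $(U_i)_{i\in\mathbb Z}$ be i.i.d. with law $\sigma$ and independent of $\mathcal R$. The sample, ordered by norm, may be represented as

$$X_i=V_i^{1/k}U_i,\qquad G(V_i)=\Gamma_i/\Gamma_{n+1},\qquad1\le i\le n.$$

For each $h$, the points $(\Gamma_i-\Gamma_h,U_i)$, $i\ne h$, form a Poisson process with intensity $ds\,d\sigma$. Put

$$\mathcal N_h(\psi)=\sum_{i\ne h}1_\psi(\Gamma_i-\Gamma_h,U_i),\qquad Z_h(\psi)=\mathcal N_h(\psi)-\int\psi\,d\sigma .$$

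Note that $\mathcal N_h$ is nondecreasing in $\psi$.

Let $\mathcal P$ be the finite-dimensional space spanned by the constants and the functions $\theta,\theta^2,\theta^{(2)}$ with $\theta\in\mathcal H$. The sets $\{s\le\psi(u)\}$, $\psi\in\mathcal P$, form a Vapnik–Červonenkis class. Condition on the number of points in $[-y,y]\times\mathbb S$. The maximal inequality and Donsker theorem for such classes [van der Vaart and Wellner (1996), Theorems 2.14.1 and 2.5.2] then give

$$\mathbb E\sup_{\psi\in\mathcal P,\ \|\psi\|_\infty\le y}|Z_h(\psi)|^q\le C_qy^{q/2}\qquad(y,q\ge1), \tag{6}$$

$$M^{-1/2}Z_h(M\,\cdot)\Rightarrow W[\,\cdot\,]\qquad(M\to\infty). \tag{7}$$

The convergence in (7) is uniform on bounded subsets of $\mathcal P$.

Let $\Omega_n$ be the event that both $|\Gamma_{n+1}/n-1|$ and $\sup_E|\hat P_n(E)-P(E)|$ are at most $n^{-1/3}$. The Chernoff and Vapnik–Červonenkis inequalities give

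$$\mathbb P(\Omega_n^c)=O(n^{-q})\quad\text{for every }q. \tag{8}$$

From now on $n$ is large and $h=\lceil n\alpha\rceil$ with $\alpha\in J$. The ball $E(V_h,0)$ contains $h$ points, so $\hat v_h=V_h(1-\hat s_h)$ with $\hat s_h\ge0$. Put $D_h^2=\hat s_h+\|\hat\theta_h\|^2$. Lemma 1(b) shows that on $\Omega_n$, simultaneously for all $\alpha\in J$,

$$|V_h-v(\alpha)|+D_h^2\le Cn^{-1/3}. \tag{9}$$

Still on $\Omega_n$, consider any $E=E(V_h(1-s),\theta)$ with $D^2=|s|+\|\theta\|^2\le Cn^{-1/3}$. Then

$$X_i\in E\iff\Gamma_i-\Gamma_h\le\psi_E(U_i), \tag{10}$$

where $\psi_E=\Gamma_{n+1}\big(G(V_h(1-s)(1+a_\theta))-G(V_h)\big)$. By (1) and Taylor's theorem, there are constants $\epsilon_n\to0$ such that $\psi^-\le\psi_E\le\psi^+$, where

$$\psi^\pm=\Gamma_{n+1}\Big(A(V_h)(\theta+\theta^{(2)}-s)-\tfrac12B(V_h)\theta^2\Big)\pm\epsilon_nnD^2 .$$

These functions belong to $\mathcal P$ and satisfy $\|\psi^\pm\|_\infty\le CnD$. The inequality in (10) holds for all $i\le0$ and fails for all $i>n$. It follows that

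$$\mathcal N_h(\psi^-)-1\le n\hat P_n(E)-h\le\mathcal N_h(\psi^+). \tag{11}$$

By (1) we also have

$$\int\psi^\pm d\sigma=-\Gamma_{n+1}\Big(A(V_h)s+\tfrac12B(V_h)\|\theta\|^2\Big)\pm\epsilon_nnD^2. \tag{12}$$

Put $\tilde\theta_h=\hat\theta_h1\{\|\hat\theta_h\|\le1\}$, which equals $\hat\theta_h$ on $\Omega_n$. For an integer $l\ge0$, let $\tilde\theta_h^{\,l}$ be its conditional expectation given $\mathcal R$ and the $U_i$ with $|i-h|\le l$.

**LEMMA 3.** *We have $\mathbb E(\tilde\theta_h\mid\mathcal R)=0$. For every $q\ge1$, uniformly in $h$ and $l$,*

$$|\tilde\theta_h|_q\le C_qn^{-1/3},\qquad|\tilde\theta_h-\tilde\theta_h^{\,l}|_q\le C_qn^{-1/3}(1+ln^{-2/3})^{-2}.$$

PROOF. Given $\mathcal R$, the law of the sample is orthogonally invariant. This proves the first claim.

On $\Omega_n$, apply (11) and (12) to $\hat E_h$. As $\hat s_h\ge0$, they give $Z_h(\psi^+)\ge cnD_h^2$. Suppose $x<n^{1/3}D_h\le2x$ with $x\ge1$. Then $Z_h$ exceeds $cx^2n^{1/3}$ at some $\psi\in\mathcal P$ with $\|\psi\|_\infty\le Cxn^{2/3}$. By (6) this has probability at most $C_qx^{-3q/2}$. Summing over dyadic values of $x$ gives

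$$\mathbb P\big(\Omega_n\cap\{n^{1/3}D_h>x\}\big)\le C_qx^{-q} \tag{13}$$

for every $q$. With (8), this proves the moment bound.

For the last claim we may suppose that $x=ln^{-2/3}$ lies in $[1,n^{1/3}]$, since $\tilde\theta_h^{\,l}=\tilde\theta_h$ for $l\ge n$. Replace the $U_i$ with $|i-h|>l$ by independent copies, and mark the quantities of the new sample by a prime. By (8), (13) and the Chernoff bound, outside an event of probability at most $C_qx^{-q}$ both $\Omega_n$ and $\Omega_n'$ occur and

$$\|\psi_{\hat E_h}\|_\infty<l/2,\qquad\|\psi_{\hat E_h'}\|_\infty<l/2,\qquad|\Gamma_{h\pm l}-\Gamma_h|\ge l/2 .$$

In that case (10) shows that whether a resampled point lies in either ellipsoid does not depend on its direction. Each ellipsoid then contains at least $h$ points of both samples, so $\hat E_h=\hat E_h'$ by minimality and uniqueness.

Jensen's inequality gives $|\tilde\theta_h-\tilde\theta_h^{\,l}|_q\le|\tilde\theta_h-\tilde\theta_h'|_q$. The Cauchy–Schwarz inequality and the moment bound finish the proof. □

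For $\alpha$ in the interior of $J$, with $A$ and $B$ evaluated at $v(\alpha)$, put

$$M=(nA^2/B)^{2/3},\qquad\lambda=\beta(\alpha)M^{-1/2}.$$

Thus $nA\lambda=M$ and $nB\lambda^2=M^{1/2}$.

**THEOREM 4.** *If $h/n\to\alpha$, the finite-dimensional distributions of $t\mapsto\lambda^{-1}\hat\theta_{h+\lceil tM\rceil}$ converge to those of $\vartheta$. The convergence holds jointly with*

$$M^{-1/2}\sum_{tM<i-h\le t'M}p(U_i)\Rightarrow W(1_{[t,t']}\otimes p)$$

*for bounded $p$ of mean zero. The limits belonging to different values of $\alpha$ are independent.*

PROOF. Put $\theta=\lambda z$ and $s=yM^{1/2}/(nA)$. For bounded $(y,z)$ we have $\psi^\pm/M=z+o_p(1)$. Hence (7), (11) and (12) give, uniformly on bounded sets,

$$M^{-1/2}(n\hat P_n(E)-h)=\Psi_n(z)-y+o_p(1),\qquad\Psi_n(z)=M^{-1/2}Z_h(Mz)-\tfrac12\|z\|^2 .$$

The coordinates $(\hat y,\hat z)$ of $\hat E_h$ are tight by (8) and (13). Since $\hat E_h$ contains at least $h$ points, $\hat y\le\Psi_n(\hat z)+o_p(1)$. Since its volume is minimal, $\hat y\ge\sup_{\|z\|\le R}\Psi_n(z)-o_p(1)$ for every $R$. In any joint weak limit of $(\hat z,\Psi_n)$, the first component therefore maximizes $W[z]-\frac12\|z\|^2$, and so equals $\vartheta(0)$.

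For $h'=h+\lceil tM\rceil$ we have $(\Gamma_{h'}-\Gamma_h)/M\to t$ in probability, and

$$Z_{h'}(\psi)=Z_h(\psi+\Gamma_{h'}-\Gamma_h)-Z_h(\Gamma_{h'}-\Gamma_h)+O(1).$$

The same argument at $h'$ thus gives $\vartheta(t)$, with the same $W$.

The sum of the $p(U_i)$ differs by $o_p(M^{1/2})$ from the sum over $tM<\Gamma_i-\Gamma_h\le t'M$. The latter is a Poisson integral and converges jointly with (7).

Finally, for different values of $\alpha$, these sums and the processes $\Psi_n$ on bounded sets are determined, with probability tending to 1, by fixed disjoint stretches of the sequence $(\Gamma_i-\Gamma_{i-1},U_i)$. This gives the independence. □

**4.2. Averages.** Write $\alpha_i=G(\|X_i\|^k)$. For a square integrable map $\alpha\mapsto\zeta_\alpha$ from $J$ to $\mathcal H$, extended by zero outside $J$, put

$$\Delta_n(\zeta)=\sqrt n\int_J\langle\zeta_\alpha,\hat\theta_{\lceil n\alpha\rceil}\rangle\,d\alpha-n^{-1/2}\sum_{i=1}^n\beta(\alpha_i)\zeta_{\alpha_i}(U_i).$$

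The next theorem says that $\sqrt n\,\hat\theta$, as a generalized function of the coverage, converges to the sum of two independent white noises. Only one of them is a function of the limiting empirical process.

**THEOREM 5.** *For every $f\in L^2(P)$, the pair $\big(\Delta_n(\zeta),\sqrt n(\hat P_n-P)f\big)$ converges weakly to a pair of independent centred normal variables with variances*

$$\int_J\beta(\alpha)^2\langle\zeta_\alpha,(\mathcal K-1)\zeta_\alpha\rangle\,d\alpha\qquad\text{and}\qquad\operatorname{Var}_Pf .$$

PROOF. The proof is given in the Appendix. □

For $x\in\mathbb R^k$, with $\alpha=G(\|x\|^k)$ and $u=x/\|x\|$, define

$$\mathrm{IF}_1(x)=\frac{k\,w(\alpha)}{\phi(\alpha)}\,u,\qquad\mathrm{IF}_2(x)=\frac{k(k+2)\,w(\alpha)}{r(\alpha)\phi(\alpha)}\Big(uu^T-\frac{I_k}{k}\Big),$$

both being zero if $\alpha\notin J$.

**THEOREM 6.** *Define $\Delta_{1n}$ and $\Delta_{2n}$ by*

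$$\sqrt n\,\bar\mu_n=n^{-1/2}\sum_{i=1}^n\mathrm{IF}_1(X_i)+\Delta_{1n},\qquad\sqrt n(\bar\Sigma_n-I_k)=n^{-1/2}\sum_{i=1}^n\mathrm{IF}_2(X_i)+\Delta_{2n}.$$

*Then $\Delta_{jn}\Rightarrow N(0,(\kappa_j-1)\operatorname{Cov}\mathrm{IF}_j)$. For every $f\in L^2(P)$, the variables $\Delta_{1n}$, $\Delta_{2n}$ and $\sqrt n(\hat P_n-P)f$ are asymptotically independent. In particular,*

$$\sqrt n\,\bar\mu_n\Rightarrow N\Big(0,\ \kappa_1k\int_J\frac{w^2}{\phi^2}\,d\alpha\;I_k\Big),\qquad\sqrt n(\bar\Sigma_n-I_k)\Rightarrow N(0,\kappa_2\operatorname{Cov}\mathrm{IF}_2).$$

*Neither estimator is asymptotically linear.*

PROOF. Let $(m,\Xi)$ correspond to $\hat\theta_h$. By (9), on $\Omega_n$ the centre of $\hat E_h$ is $r(\alpha)m+O(n^{-1/3}\|\tilde\theta_h\|)$ and its shape is $I_k+2\Xi+O(\|\tilde\theta_h\|^2)$. By Lemma 3, the error terms contribute $O_p(n^{-2/3})$ to the averages.

For $a\in\mathbb R^k$ and a symmetric traceless matrix $H$,

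$$\langle a^Tu,\theta\rangle=a^Tm,\qquad(k+2)\langle u^THu,\theta\rangle=2\operatorname{tr}(H\Xi).$$

The convergence statements follow from Theorem 5 and the Cramér–Wold device on taking

$$\zeta_\alpha(u)=w(\alpha)\big(r(\alpha)a^Tu+(k+2)u^THu\big).$$

If an estimator were asymptotically linear, each coordinate of its $\Delta_{jn}$ would be a linear statistic up to $o_p(1)$. Its limit would then be independent of itself and hence degenerate. This contradicts Theorem 3. □

The functions $\mathrm{IF}_j$ do describe the effect of small perturbations of the model. Suppose that the sample comes from $(1+n^{-1/2}f)\,dP$, where $f$ is bounded with mean zero. Theorem 6 and Le Cam's third lemma show that the limit distributions are shifted by $\int\mathrm{IF}_j\,f\,dP$ and are otherwise unchanged.

**COROLLARY.** *Suppose that $g$ is continuously differentiable with $g'<0$ on $(0,\infty)$, and that the Fisher informations for location and shape are finite. Then the supremum over $J$ and $w$ of the asymptotic efficiency is $1/\kappa_1$ for $\bar\mu_n$ and $1/\kappa_2$ for $\bar\Sigma_n$, whatever $g$ may be.*

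PROOF. The information bound for location is $kI_k/\int_0^1\phi^2$. By the Cauchy–Schwarz inequality, $\int_Jw^2/\phi^2\ge1/\int_J\phi^2$, with equality for $w\propto\phi^2$. The best efficiency for a given $J$ is therefore $\kappa_1^{-1}\int_J\phi^2/\int_0^1\phi^2$. Now let $J$ increase to $(0,1)$.

For symmetric traceless $H$ with $\operatorname{tr}H^2=1$, the information bound for $\operatorname{tr}(H\Sigma)$ is $2k(k+2)/\int_0^1r^2\phi^2$. The asymptotic variance in Theorem 6 is $2\kappa_2k(k+2)\int_Jw^2/(r\phi)^2$. The same argument applies with $w\propto r^2\phi^2$. □

At the normal distribution $\phi=r$. The optimal weights are then proportional to the $\alpha$-quantile of $\chi^2_k$ for the centre, and to its square for the shape.

## Appendix

**Proof of Theorem 5.** By (8) and (9) we may replace $\hat\theta_h$ by $\tilde\theta_h$.

*Step 1: Reduction.* Given $\mathcal R$, the variables $\tilde\theta_h^{\,l}$ and $\tilde\theta_{h'}^{\,l}$ are centred, and they are independent if $|h-h'|>2l$. Lemma 3 therefore bounds the covariances between $\tilde\theta_h$ and $\tilde\theta_{h'}$ by $Cn^{-2/3}(1+|h-h'|n^{-2/3})^{-2}$. Integrating this bound gives

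$$\mathbb E\Big(\sqrt n\int_J\langle\zeta_\alpha,\tilde\theta_{\lceil n\alpha\rceil}\rangle\,d\alpha\Big)^2\le C\int_J\|\zeta_\alpha\|^2d\alpha. \tag{14}$$

Regard $f$ as a function $f_\alpha(u)$ of $(\alpha,u)$, whose law under $P$ is $d\alpha\,d\sigma$. Suppose first that $f$ is continuous on $[0,1]\times\mathbb S$ with $\int f_\alpha\,d\sigma=0$, and that $\zeta$ is continuous with support in the interior of $J$. Put

$$S_n=n^{-1/2}\sum_{h=1}^n\big(\langle\zeta_{h/n},\tilde\theta_h\rangle+f_{h/n}(U_h)\big),$$

$$\tau^2=\int_0^1\Big(\|\beta\zeta_\alpha+f_\alpha\|^2+\beta^2\langle\zeta_\alpha,(\mathcal K-1)\zeta_\alpha\rangle\Big)d\alpha .$$

We shall prove that

$$\mathbb E(e^{itS_n}\mid\mathcal R)\to e^{-t^2\tau^2/2}\quad\text{in }L^1. \tag{15}$$

This is sufficient. By (14), the first part of $S_n$ may be replaced by the integral occurring in $\Delta_n(\zeta)$. Also $f_{h/n}$ may be replaced by $f_{\alpha_h}$, because the conditional mean of the difference given $\mathcal R$ is zero and its conditional variance tends to zero. Substituting $f-\beta\zeta$ for $f$, we obtain (15) for $\Delta_n(\zeta)+\sqrt n\hat P_nf$, with $\tau^2$ equal to the sum of the two variances in the theorem.

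By (14) and approximation in $L^2$, this extends to all $\zeta$ and to all $f$ with $\int f_\alpha\,d\sigma=0$. The radial part of a general $f$ gives an $\mathcal R$-measurable statistic. It is asymptotically normal, and the conditional convergence makes it asymptotically independent of the rest. The Cramér–Wold device then gives the theorem.

*Step 2: Blocks.* Let $b=\lfloor n^{2/3}\rfloor$ and $N=\lfloor n/b\rfloor$. Put

$$Y_j=b^{-1/2}\sum_{(j-1)b<h\le jb}\big(\langle\zeta_{h/n},\tilde\theta_h\rangle+f_{h/n}(U_h)\big),\qquad1\le j\le N,$$

and $Y_j=0$ for other $j$. It suffices to prove (15) for $S=N^{-1/2}\sum Y_j$.

For an integer $L\ge1$, define $Y_j^L$ and $S^L$ by substituting $\tilde\theta_h^{\,Lb}$ for $\tilde\theta_h$. Lemma 3 and Hoeffding's inequality give

$$|Y_j|_q\le C_q,\qquad|Y_j-Y_j^L|_q\le C_qL^{-2}. \tag{16}$$

Given $\mathcal R$, each $Y_j^L$ is centred and independent of $(Y_{j'}^L:|j'-j|>2L)$. Hence $|\mathbb EY_jY_{j+d}|\le C(1+|d|)^{-2}$, and $|S^{2L}-S^L|_2^2\le CL^{-3}$. As $S^L=S$ for $Lb\ge n$, telescoping yields

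$$|S-S^L|_2\le CL^{-3/2}. \tag{17}$$

*Step 3: The variance.* Let $j/N\to\alpha$ in the interior of $J$, and put $\rho=\lim b/M$. The part of $Y_{j+d}$ involving $\tilde\theta$ can be written as an integral over $t$ of the process in Theorem 4, with the factor $b^{-1/2}M\lambda\to\beta\rho^{-1/2}$. Lemma 3 provides uniform integrability. Theorem 4, Fubini's theorem and dominated convergence therefore show that the mixed moments of order at most four of $(Y_{j+d})_{d\in\mathbb Z}$ converge to those of

$$Y_d^\alpha=\rho^{-1/2}\Big(\beta(\alpha)\int_{(d-1)\rho}^{d\rho}\langle\zeta_\alpha,\vartheta(t)\rangle\,dt+W\big(1_{[(d-1)\rho,\,d\rho]}\otimes f_\alpha\big)\Big).$$

For the remaining $\alpha\in(0,1)$, $\zeta$ vanishes near $\alpha$, and the same holds with independent $N(0,\|f_\alpha\|^2)$ variables $Y^\alpha_d$. For two different values of $\alpha$, the joint moments converge to those of independent sequences.

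Put $\gamma_d(\alpha)=\mathbb EY_0^\alpha Y_d^\alpha$, so that $|\gamma_d(\alpha)|\le C(1+|d|)^{-2}$. Computing the first two moments by dominated convergence, we find that for each fixed $d$,

$$N^{-1}\sum_jY_jY_{j+d}\to\int_0^1\gamma_d(\alpha)\,d\alpha\quad\text{in }L^2 .$$

By (4) and the first identity in (5),

$$\sum_d\gamma_d(\alpha)=\beta^2\langle\zeta_\alpha,\mathcal K\zeta_\alpha\rangle+2\beta\langle\zeta_\alpha,f_\alpha\rangle+\|f_\alpha\|^2,$$

and the integral of this expression is $\tau^2$. Set $\hat\tau_L^2=N^{-1}\sum_{|j-j'|\le2L}Y_j^LY_{j'}^L$. Using (16), we conclude that

$$\limsup_{n\to\infty}\mathbb E|\hat\tau_L^2-\tau^2|\le C/L. \tag{18}$$

*Step 4: Normality.* Let $\varphi(t)=\mathbb E(e^{itS^L}\mid\mathcal R)$ and $R_j=N^{-1/2}\sum_{|j'-j|\le2L}Y_{j'}^L$. Given $\mathcal R$, the variable $Y_j^L$ is centred and independent of $S^L-R_j$. Thus

$$\varphi'(t)=iN^{-1/2}\sum_j\mathbb E\big(Y_j^Le^{itS^L}(1-e^{-itR_j})\mid\mathcal R\big).$$

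Since $|1-e^{-itR_j}-itR_j|\le t^2R_j^2/2$, the bounds (16) imply

$$\mathbb E|\varphi'(t)+t\tau^2\varphi(t)|\le|t|\,\mathbb E|\hat\tau_L^2-\tau^2|+Ct^2L^2N^{-1/2}.$$

Integrate the derivative of $e^{t^2\tau^2/2}\varphi(t)$ and use (18). This gives

$$\limsup_{n\to\infty}\mathbb E|\varphi(t)-e^{-t^2\tau^2/2}|\le C_t/L .$$

Together with (17), letting $L\to\infty$ proves (15). □
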